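\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mstar}{\mathrm{max}^*}

\begin{document}

\title{A Short Proof of the Approximation Limits of Morphological Perceptron Networks and Their Generalizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural network can avoid multiplications by using max-sum, signed max-sum or max-star-sum nodes. Chang, Hamad and Chugg found that none of these choices gives a universal approximator, and stated a structure theorem for each. We give a short proof of all three results. The maximum, the max-star operation and the activation are written as one two-input gate, whose output slope is an average of its input slopes. The failure of universal approximation then follows by evaluating the network at two points, without differentiating it and without measure theory. Each structure theorem takes a few more lines. The argument also covers networks that mix the three nodes, and it identifies the operation of the logarithmic number system (LNS) that escapes the bound.
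\end{abstract}

\section{Introduction}

Much of the arithmetic cost of a deep neural network lies in its multiplications, and several nodes have been designed to do without them. The morphological perceptron adds weights to its inputs and takes a maximum \cite{ritter,charisopoulos}. Its signed version may also negate each term \cite{sussner}. A smooth version replaces the maximum by the $\mstar$ operation familiar from iterative decoding \cite{robertson}. Since sum-product networks are universal approximators \cite{hornik}, it is natural to ask whether these cheaper networks are too.

\begin{table}[t]
\centering
\caption{Three nonlinearities written as the gate $u+\varphi(v-u)$}
\label{tab:gate}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
Operation & Gate inputs & $\varphi(t)$\\
\hline
$u\vee v=\max(u,v)$ & $u,\ v$ & $0\vee t$\\
$\mstar(u,v)=\ln(e^u+e^v)$ & $u,\ v$ & $\ln(1+e^t)$\\
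activation $\sigma(v)$ & $0,\ v$ & $\sigma(t)$
\end{tabular}
\end{table}

Chang, Hamad and Chugg \cite{chang} answered in the negative. They restrict the derivative of each kind of network separately, using two reduction lemmas and a chain-rule computation, and then transfer the restriction to uniform limits. The closest later work is that of Fotopoulos and Maragos \cite{fotopoulos}. They collapse max-sum networks to one layer by max-plus matrix algebra. By tracing maxima and minima backwards, they also show that networks with negations are Lipschitz with gradient $\bm 0$ or $\pm\bm e_i$ almost everywhere (a.e.), and they deduce that $2x_1$ cannot be approximated. These results do not include the $\mstar$ node.

Our goal is a simpler proof of the three theorems of \cite{chang} and of the resulting non-universality. It rests on Table~\ref{tab:gate}, which reduces every nonlinearity in these networks to one gate. The ingredients are familiar. The first row of the table is the usual ReLU formula for a maximum, and the second is the addition rule of the logarithmic number system (LNS) \cite{kingsbury}. Writing the increment of an activation as a multiple $\theta\in[0,1]$ of the increment of its argument is standard in Lipschitz analysis \cite{fazlyab,jafarpour}. It is also well known that $\max$ and $\mstar$ are nonexpansive in the sup norm, as instances of a theorem of Crandall and Tartar \cite{crandall}. The contribution here is the common reduction and the short, self-contained proof that it gives.

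Section~\ref{sec:background} fixes the notation and states the only lemma. Section~\ref{sec:main} treats the three networks and compares the proofs, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

\section{Background}
\label{sec:background}

We write $f_d:\R\to\R$ for a fully connected network with one input, one output and $d\ge1$ hidden layers of arbitrary finite widths. Each unit applies a node function $g(\bm x,\bm w,b)$ to the outputs $\bm x$ of the previous layer, with real weights $\bm w$ and a real bias $b$. A class of networks \emph{approximates} $h:[0,1]^n\to\R$ if $h$ is a uniform limit of networks in the class. It is a \emph{universal approximator} if it approximates every continuous $h$.

We work with chords in place of derivatives. For $x<y$, the \emph{chord slope} of a function $u$ is
\begin{equation}
Du=\frac{u(y)-u(x)}{y-x}.
\end{equation}
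Call $\varphi:\R\to\R$ a \emph{ramp} if all its chord slopes lie in $[0,1]$. The ReLU $0\vee t$ is a ramp. So is
\begin{equation}
\lambda(t)=\ln(1+e^t),\quad\text{since}\quad 0<\lambda'(t)=\frac{e^t}{1+e^t}<1.
\end{equation}

A \emph{circuit} is a function built from the input and from constants by finitely many shifts $u\mapsto u+w$ with $w\in\R$, sign changes $u\mapsto -u$, and \emph{gates}
\begin{equation}\label{eq:gate}
(u,v)\mapsto u+\varphi(v-u).
\end{equation}
Here $\varphi$ is a ramp, which may vary from gate to gate. The circuit is \emph{unsigned} if no sign change is used.

\begin{lemma}\label{lem:slope}
All chord slopes of a single-input circuit lie in $[-1,1]$. If the circuit is unsigned, they lie in $[0,1]$.
\end{lemma}

A chord slope involves only two values of a function. The same bounds therefore hold for every pointwise limit $h$ of circuits, and hence for $h'$ wherever it exists. Two values also settle universality in every dimension.

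\begin{corollary}\label{cor:universal}
For every $n\ge1$, each circuit with $n$ inputs differs from $h(\bm x)=2x_1$ by at least $1/2$ somewhere on $[0,1]^n$. Thus no class of circuits is a universal approximator.
\end{corollary}

\section{Approximation Capabilities}
\label{sec:main}

Both $\vee$ and $\mstar$ are associative, so a node can combine its arguments two at a time. By Table~\ref{tab:gate}, each of the three networks below is then a circuit. \emph{By Corollary~\ref{cor:universal}, none of them is a universal approximator, for any number of inputs.} This remains so if the node types are mixed or if connections skip layers. We now state the three finer results of \cite{chang}, with the same numbering.

\subsection{Max-Sum Network}

The \emph{max-sum} node, or morphological perceptron, is
\begin{equation}
g(\bm x,\bm w,b)=b\vee\bigvee_{i}(w_i+x_i).
\end{equation}

\begin{theorem}\label{thm:max}
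For every max-sum network $f_d$ there are $w,w'\in\R$ such that $f_d(x)=\max(w,w'+x)$ for all $x$.
\end{theorem}

Depth and width thus add nothing to a single node.

\subsection{Signed Max-Sum Network}

The \emph{signed max-sum} node attaches a sign $a_i\in\{-1,1\}$ to each connection:
\begin{equation}
g(\bm x,\bm w,b)=b\vee\bigvee_{i}a_i(w_i+x_i).
\end{equation}

\begin{theorem}\label{thm:signed}
Every signed max-sum network $f_d$ is piecewise affine with finitely many pieces, each of slope $-1$, $0$ or $1$. In particular, $f_d'(x)\in\{-1,0,1\}$ a.e.
\end{theorem}

The exceptional set is finite, which is slightly more than the statement in \cite{chang} requires.

\subsection{Max*-Sum Network}

The \emph{max*-sum} node is
\begin{equation}
g(\bm x,\bm w,b)=\sigma\Big(\ln\Big(e^b+\sum_i e^{w_i+x_i}\Big)\Big).
\end{equation}
The activation $\sigma$ may be kept or omitted at the output node. The hypothesis in \cite{chang} is $\sigma'\in[0,1]$, with corners permitted as in the ReLU. We take this to mean that $\sigma$ is a ramp. This includes every continuous $\sigma$ with $\sigma'\in[0,1]$ outside a finite set, and every locally absolutely continuous $\sigma$ with $\sigma'\in[0,1]$ a.e. Such regularity is implicit in \cite{chang}, where bounds on derivatives are used to bound increments.

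\begin{theorem}\label{thm:star}
Every max*-sum network $f_d$ is nondecreasing, and $0\le f_d'(x)<1$ at every $x$ where the derivative exists.
\end{theorem}

The derivative exists everywhere if $\sigma$ is differentiable. In general it exists a.e., as it does for any monotone function. A ReLU can give $f_d$ corners, and these points are set aside in \cite{chang} as well.

\subsection{Discussion}

Two changes shorten the proof. The first is the order of the argument. In \cite{chang,fotopoulos}, non-universality is deduced from a description of the derivative, so one must account for points where it is undefined and then return from derivatives to function values. Here non-universality comes first and needs neither step. The second is the gate, which replaces separate treatments of $\max$, $\mstar$ and $\sigma$ by the single identity \eqref{eq:average}. In particular, the strict bound in Theorem~\ref{thm:star} comes from the output bias alone, and no hidden layer is differentiated. For Theorem~\ref{thm:max} we claim nothing new: our one-line calculation is the scalar form of the matrix collapse in \cite{fotopoulos}.

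The proof also avoids two gaps in \cite{chang}. The transfer lemma there replaces a set of positive measure by an interval, although such a set need not contain one. The proof of Theorem~\ref{thm:signed} there places every signed network in a family of convex functions, although the network $(-1)\vee\big(-(0\vee x)\big)$ is not convex.

In fact, the bounds of Lemma~\ref{lem:slope} are the only obstruction for the last two networks. We record this for completeness; none of the results above depends on it. Part~(ii) uses the classical cone construction \cite{mcshane}, which Luo and Fan \cite{luo} applied to min-max-plus networks.

\begin{proposition}\label{prop:exact}
On $[0,1]$, the approximable functions are exactly
\begin{enumerate}
\item[(i)] the functions $\max(w,w'+x)$, for max-sum networks;
\item[(ii)] the functions with all chord slopes in $[-1,1]$, for signed max-sum networks;
\item[(iii)] the functions with all chord slopes in $[0,1]$, for max*-sum networks in which the ramp $\sigma$ may be chosen freely.
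\end{enumerate}
\end{proposition}

Finally, the gate shows why the argument does not apply to LNS networks, which reproduce sum-product networks and so are universal. They also need log-domain subtraction,
\begin{equation}
\ln(e^u-e^v)=u+\ln(1-e^{v-u}),\qquad v<u.
\end{equation}
This has the form \eqref{eq:gate}, but the slope of $\ln(1-e^t)$ is negative and unbounded, so the gate no longer averages.

\section{Conclusion}
\label{sec:conclusion}

Max-sum, signed max-sum and max*-sum networks consist of shifts, sign changes and one gate that averages chord slopes. None of these operations can produce a slope larger than one in magnitude, which rules out universal approximation. A universal multiplication-free network must contain some operation that amplifies differences, as LNS subtraction does.

\appendices

\section{Proofs of Lemma \ref{lem:slope} and Corollary \ref{cor:universal}}

\begin{proof}[Proof of Lemma \ref{lem:slope}]
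Fix $x<y$ and consider a gate $z=u+\varphi(v-u)$. Let $s$ and $t$ be the values of $v-u$ at $x$ and $y$. As $\varphi$ is a ramp, $\varphi(t)-\varphi(s)=\theta(t-s)$ for some $\theta\in[0,1]$. Hence
\begin{equation}\label{eq:average}
Dz=(1-\theta)\,Du+\theta\,Dv.
\end{equation}
The input has chord slope $1$ and constants have chord slope $0$. Shifts preserve chord slopes and gates average them, so neither leads out of $[0,1]$ or out of $[-1,1]$. Sign changes do not lead out of $[-1,1]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:universal}]
Setting $x_2,\dots,x_n$ to zero leaves a single-input circuit $f$. By Lemma~\ref{lem:slope}, $f(1)-f(0)\le1$, so $f(0)\ge1/2$ or $f(1)\le3/2$. The target values are $0$ and $2$.
\end{proof}

\section{Proof of Theorem \ref{thm:max}}

\begin{proof}
First-layer nodes have the required form by definition. If the inputs of a node are $c_i\vee(c_i'+x)$, then, since addition distributes over $\vee$, its output is
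\[
\Big(b\vee\bigvee_i(w_i+c_i)\Big)\vee\Big(x+\bigvee_i(w_i+c_i')\Big),
\]
which has the same form.
\end{proof}

\section{Proof of Theorem \ref{thm:signed}}

\begin{proof}
The stated property holds for the input and for constants, and it survives shifts and sign changes. Suppose that $u$ and $v$ have it, and cut $\R$ at the breakpoints of both. On each resulting interval $v-u$ is affine, so it changes sign at most once; cut there as well. On each of the finitely many pieces, $u\vee v$ coincides with $u$ or with $v$. Thus $u\vee v$ has the property too.
\end{proof}

\section{Proof of Theorem \ref{thm:star}}

\begin{proof}
At the output node, combine the bias $b$ last. Before any activation, the output is then $b+\lambda(v-b)$ for an unsigned circuit $v$. Fix $x$ and put $t=v(x)-b$. For $\delta>0$, Lemma~\ref{lem:slope} gives $t\le v(x+\delta)-b\le t+\delta$. Since $\lambda$ is increasing, and a final ramp can neither reverse nor enlarge an increment,
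\[
0\le f_d(x+\delta)-f_d(x)\le\lambda(t+\delta)-\lambda(t).
\]
So $f_d$ is nondecreasing. If $f_d'(x)$ exists, dividing by $\delta$ and letting $\delta\to0$ gives $0\le f_d'(x)\le\lambda'(t)<1$.
\end{proof}

\section{Proof of Proposition \ref{prop:exact}}

\begin{proof}
(i) By Theorem~\ref{thm:max}, every max-sum network $f$ satisfies $f(x)=f(0)\vee(f(1)-1+x)$ on $[0,1]$, and this identity passes to limits. Conversely, a hidden node $u=w\vee(w'+x)$ followed by the output node $w\vee u$ realizes $\max(w,w'+x)$.

In (ii) and (iii), necessity follows from Lemma~\ref{lem:slope}. Let $h$ have chord slopes in the stated range.

(ii) Put $t_j=j/m$ for $0\le j\le m$. Two first-layer nodes compute $0\vee x=x$ on $[0,1]$. Using one of them for each sign, the second layer computes $0\vee(x-t_j)\vee(t_j-x)=|x-t_j|$. With all its signs negative, the output node computes
\[
(\min h)\vee\bigvee_j\big(h(t_j)-|x-t_j|\big).
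\]
Every term is at most $h(x)$, and the term with $t_j$ nearest to $x$ is at least $h(x)-1/m$.

(iii) Extend $h$ to a ramp $\sigma$ by the constant $h(0)$ on the left and $h(1)$ on the right. As $b\to-\infty$, the network $\mstar\big(b,\sigma(\mstar(b,x))\big)$ tends to $h$ uniformly on $[0,1]$.
\end{proof}

\end{document}
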